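\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\Crob}{C_{\rm rob}^\star}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Minimax Optimality for Factored Optimal-Transport Robust Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
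\maketitle

\begin{abstract}
A policy learned from logged bandit data may face shifts in both its contexts and its rewards. \citet{luong2026} proved that, when each shift is confined to an optimal-transport ball, a pessimistic learner has regret of order $D\Crob\sqrt{\log(|\cX||\cA|/\delta)/n}$, and that this rate is minimax-optimal. We give a short proof of their regret bound, for the same learner, under the same assumptions, and with a smaller constant. The robust reward is a supremum over a dual multiplier. We rewrite it as an integral, after which its bias follows from the variance of a sample mean. No uniform deviation bound is needed. The context layer requires only one modified coupling and the lower tail of a binomial variable. We also prove the matching lower bound, with a larger constant, from a single use of data processing.
\end{abstract}

\section{Introduction}

In offline contextual-bandit learning, a policy is chosen from data that another policy collected, and the environment may change before the chosen policy is used. Factored distributionally robust optimization (DRO) guards against such changes with one ambiguity set for the contexts and another for each reward law \citep{mu2022,shen2024}. For ambiguity sets defined by general optimal-transport (OT) costs, \citet{luong2026} showed that pessimism attains the minimax regret rate while requiring action coverage only along an optimal robust policy.

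The main difficulty is to estimate the robust reward of a context--action cell. Its dual representation is a supremum over a multiplier $\lambda$, and the original proof controls the sampling error at all values of $\lambda$ simultaneously. To do so, it slices the dual integrands into level sets, encodes each nested family of sets by a real random variable, and applies the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's sharp constant. This leads to our question: \emph{Can the same guarantee be obtained by looking at one multiplier at a time?} It can, because the dual objective is concave in $\lambda$.

\subsection{Problem Setup}

We use the model of \citet{luong2026}. The context set $\cX$ and the action set $\cA$ are finite, and rewards lie in $\cY=[0,D]$. We write $\Delta(\mathsf S)$ for the probability laws on $\mathsf S$, $Rf$ for the mean of a function $f$ under a law $R$, and $t_+$ for $\max\{t,0\}$. The policy class $\Pi$ is a nonempty closed set of maps $x\mapsto\pi_x\in\Delta(\cA)$.

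\begin{assumption}[Logged data]
\label{ass:data}
The triples $(X_i,A_i,Y_i)$, $1\le i\le n$, are i.i.d., with $X_i\sim P^0$, $A_i\mid X_i\sim\pi^0_{X_i}$, and $Y_i\mid X_i,A_i\sim Q^0_{X_i,A_i}$.
\end{assumption}

\subsection{Factored OT-DRO Objective}

\begin{assumption}[Costs and radii]
\label{ass:cost}
For $\mathsf S\in\{\cX,\cY\}$, the cost $c_{\mathsf S}:\mathsf S^2\to[0,\infty)$ is bounded, lower semicontinuous, and zero on the diagonal. The radius $\epsilon_{\mathsf S}$ is positive.
\end{assumption}

The ball $\cU_{\mathsf S}(R,t)$ consists of the laws $R'$ for which the infimum of $\int c_{\mathsf S}\,d\gamma$ over couplings $\gamma$ of $R$ and $R'$ is at most $t$.

\begin{definition}[Robust reward and robust value]
For $R\in\Delta(\cX)$ and $f:\cX\to[0,D]$, put $\Phi_R(f):=\inf_{P\in\cU_{\cX}(R,\epsilon_{\cX})}Pf$. The robust reward of a cell and the robust value of a policy are
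\[
q(x,a):=\inf_{Q\in\cU_{\cY}(Q^0_{x,a},\epsilon_{\cY})}\E_{Z\sim Q}[Z],
\qquad
V(\pi):=\Phi_{P^0}\Big(x\mapsto\sum_a\pi_x(a)q(x,a)\Big).
\]
We denote by $\pi^\star$ a maximizer of $V$ over $\Pi$.
\end{definition}

The learner estimates $q$ through the dual functional
\begin{equation}
\label{eq:F}
F(Q):=\sup_{0\le\lambda\le D/\epsilon_{\cY}}\{Qs_\lambda-\lambda\epsilon_{\cY}\},
\qquad
s_\lambda(y):=\min_{z\in\cY}\{z+\lambda c_{\cY}(y,z)\}.
\end{equation}
The following duality is standard \citep{blanchet2019}. Appendix~\ref{app:duality} includes the usual supporting-line proof.

\begin{lemma}[Reward duality]
\label{lem:dual}
For every cell, $q(x,a)=F(Q^0_{x,a})$.
\end{lemma}

\subsection{Contributions}

\paragraph{A bias bound from a variance bound.}
Subsection~\ref{ssec:reward} writes $F$ as an integral over $\lambda$ and deduces that its plug-in estimate from $m$ samples has bias between $0$ and $D/\sqrt m$, for every cost and radius. This is the main new step, and it replaces the empirical-process argument.

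\paragraph{One tail bound for contexts and counts.}
Subsection~\ref{ssec:context} treats the context layer without duality. Both the context-estimation error and the random cell counts are then controlled by binomial lower tails. Theorem~\ref{thm:upper} follows without separating well-sampled cells from poorly sampled ones.

\paragraph{One test for the lower bound.}
Theorem~\ref{thm:lower} is proved by comparing one instance with a reference model in symmetrized relative entropy. This yields the cardinality term and the confidence term together.

\subsection{Related work}

\paragraph{Robust and Pessimistic Offline Bandits.}
The learner, the coverage coefficient, and both theorems (up to their constants) are due to \citet{luong2026}, whose proofs are the only earlier ones we know. Table~\ref{tab:compare} lists what changes. From their upper bound we keep the use of bounded differences and the observation that $\sum_x\sqrt{P^0(x)}\le\Crob$. From their lower bound we keep the construction, except for its reward laws, and the calculations of robust Bernoulli means and coverage. The inequality in Lemma~\ref{lem:context} also appears in their paper, following the total-variation analysis of \citet{shen2024}. Comparing policies through lower confidence bounds is the standard pessimism argument \citep{rashidinejad2021,li2022}.

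\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}p{0.41\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}}
\hline
\textbf{Step} & \textbf{\citet{luong2026}} & \textbf{This work}\\
\hline
Mean reward error & Countable reduction, layer cake, encoding of nested sets, DKW--Massart & Variance of a sample mean\\
Context stability & A second duality theorem & One modified coupling\\
Contexts and counts & Mean bound and bounded differences for contexts; Chernoff and two cases for cells & Binomial lower tail for both\\
Lower bound & Fano's inequality in one regime, binary testing in the other & Data processing, once\\
Constants & $7.52\ldots$ (upper), $\sqrt7/512$ (lower) & $5\sqrt2=7.07\ldots$, $1/30$\\
\hline
\end{tabular}
\caption{The steps that differ. Both proofs also use reward duality and bounded differences within each cell.}
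\label{tab:compare}
\end{table}

\paragraph{Plug-in Estimates of Robust Expectations.}
The argument closest to our bias bound is that of \citet[Proposition~A.3]{wang2026}. For total-variation balls, it writes the robust expectation as a tail integral and integrates the biases of the individual thresholds. Remark~\ref{rem:wang} explains what a general cost adds. Bias bounds for CVaR and divergence-based objectives were given by \citet{levy2020}. For transport balls, \citet{le2024} use the slope of the dual objective to bound the optimal multiplier, and \citet{birrell2026} obtain concentration from covering numbers of the dual class.

\paragraph{Testing Lower Bounds.}
Comparing with a reference law and reducing to Bernoulli variables by data processing is a known route to Fano-type bounds; see \citet{gerchinovitz2020}. We apply it to the symmetrized divergence.

\section{Pessimistic Policy Learning and Its Two Layers}

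We first recall the learner, and then state what is needed about rewards and about contexts. Fix $\delta\in(0,1)$ and put
\[
\ell:=\log(4|\cX||\cA|/\delta)>1.
\]

\paragraph{The learner.}
Let $\widehat P$ be the empirical context law, $N_{x,a}$ the number of observations in cell $(x,a)$, and $\widehat Q_{x,a}$ the empirical law of their rewards. Set $\widehat q(x,a):=F(\widehat Q_{x,a})$, with $\widehat q(x,a):=0$ for an empty cell. Define
\[
\beta(0):=D,\qquad
\beta(m):=D\min\Big\{1,\frac{\sqrt\pi+\sqrt\ell}{\sqrt{2m}}\Big\}\ \ (m\ge1),\qquad
\underline q(x,a):=\big(\widehat q(x,a)-\beta(N_{x,a})\big)_+,
\]
where the $\pi$ under the root is the circle constant. The learner returns any maximizer $\widehat\pi\in\Pi$ of
\[
\widehat V(\pi):=\Phi_{\widehat P}(f_\pi),
\qquad
f_\pi(x):=\sum_a\pi_x(a)\underline q(x,a)\in[0,D].
\]
This is exactly Algorithm~1 of \citet{luong2026} run at confidence $\delta/2$, as in their Theorem~1.

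\subsection{Robust Reward Lower Confidence Bounds}
\label{ssec:reward}

A concave function that starts at zero has supremum equal to the integral of the positive part of its slope. If $k_\lambda(y)$ denotes the right derivative of $s_\lambda(y)$ in $\lambda$, this gives
\begin{equation}
\label{eq:integral}
F(Q)=\int_0^{D/\epsilon_{\cY}}(Qk_\lambda-\epsilon_{\cY})_+\,d\lambda .
\end{equation}
Unlike the supremum in \eqref{eq:F}, the integral commutes with expectation. Appendix~\ref{app:confidence} proves \eqref{eq:integral} and the next two propositions.

\begin{proposition}[Bias of the robust reward]
\label{prop:bias}
Under Assumption~\ref{ass:cost}, if $\widehat Q$ is the empirical law of $m\ge1$ independent draws from $Q\in\Delta(\cY)$, then
\[
0\le\E F(\widehat Q)-F(Q)\le D/\sqrt m .
\]
\end{proposition}

\begin{proposition}[Cost of pessimism in one cell]
\label{prop:cell}
Under Assumptions~\ref{ass:data} and~\ref{ass:cost}, let $g(x,a):=q(x,a)-\underline q(x,a)$. For each cell, with probability at least $1-2e^{-\ell}$,
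\[
0\le g(x,a)\le D
\qquad\text{and}\qquad
N_{x,a}\,g(x,a)^2\le8D^2\ell .
\]
\end{proposition}

\begin{remark}[Comparison with \citet{wang2026}]
\label{rem:wang}
For the cost $\1\{y\ne z\}$ we have $k_\lambda(y)=\1\{y>\lambda\}$, so \eqref{eq:integral} becomes the tail integral for a total-variation ball. For a general cost, we only know that $k_\lambda\le D/\lambda$, which is not integrable at zero. The proof shows that the bias at $\lambda$ is nevertheless at most $\frac12\sqrt{D\epsilon_{\cY}/(\lambda m)}$. This is integrable, and the radius cancels upon integration.
\end{remark}

\subsection{From Reward Bounds to Policy Values}
\label{ssec:context}

A transport plan for one center can be reused on the mass that it shares with another center. This gives the next lemma, proved in Appendix~\ref{app:duality}. Write $\TV(R,R'):=\sum_x(R(x)-R'(x))_+$, which is symmetric in $R$ and $R'$.

\begin{lemma}[Changing the center]
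\label{lem:context}
For all $R,R'\in\Delta(\cX)$ and $f:\cX\to[0,D]$,
\[
|\Phi_R(f)-\Phi_{R'}(f)|\le D\,\TV(R,R').
\]
\end{lemma}

\section{Regret Under Robust Coverage}

The regret depends on how well the data cover $\pi^\star$ under the least favorable admissible context law. Let $p_{x,a}:=P^0(x)\pi^0_x(a)$.

\begin{assumption}[Robust optimal-policy coverage]
\label{ass:coverage}
\[
\Crob:=\sup_{P\in\cU_{\cX}(P^0,\epsilon_{\cX})}\ \sum_{(x,a):\,P(x)\pi^\star_x(a)>0}\frac{P(x)\pi^\star_x(a)}{\sqrt{p_{x,a}}}<\infty .
\]
\end{assumption}

\begin{theorem}[Regret bound]
\label{thm:upper}
Under Assumptions~\ref{ass:data}--\ref{ass:coverage}, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
V(\pi^\star)-V(\widehat\pi)\le5\sqrt2\,D\,\Crob\sqrt{\frac{\log(4|\cX||\cA|/\delta)}{n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:learning}. Theorem~1 of \citet{luong2026} is the same statement with the larger constant $2\sqrt{2/(1-\log2)}+1+\sqrt2=7.52\ldots$.

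\section{Minimax Lower Bound}

The lower bound uses the costs $c_{\cX}(x,z)=\kappa\1\{x\ne z\}$ and $c_{\cY}(y,z)=(y-z)^2$. The learner is supplied with the finite policy class of \citet{luong2026}, which is recalled with the proof in Appendix~\ref{app:lower}. A shift is called active if it strictly lowers the value of the optimal policy.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $D,\kappa>0$, $|\cX|,|\cA|\ge3$, $0<\epsilon_{\cX}<\kappa/2$, and $0<\epsilon_{\cY}\le D^2/2$. Put
\[
r:=|\cX|-1,\qquad L:=|\cA|-1,\qquad \rho:=\epsilon_{\cX}/\kappa,\qquad w:=\frac1{2r}+\rho .
\]
Suppose that $0<\mu\le w^2/(1+Lw^2)$, $0<\delta\le1/4$, and $n\mu\ge7r\ell/8$. For every possibly randomized learner $\widehat\pi$ with values in the supplied class, there is an instance with both shifts active and
\begin{equation}
\label{eq:C}
\Crob=w\sqrt{\frac{2r}{\mu}}+\Big(\frac12-\frac1{2r}\Big)\sqrt{\frac{2r}{1-L\mu}}+\Big(\frac12-\rho\Big)\sqrt2
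\end{equation}
on which, with probability greater than $\delta$,
\[
V(\pi^\star)-V(\widehat\pi)\ge\frac1{30}\,D\,\Crob\sqrt{\frac{\log(4|\cX||\cA|/\delta)}{n}} .
\]
\end{theorem}

Theorem~2 of \citet{luong2026} is the same statement with the smaller constant $\sqrt7/512$.

\section{Conclusion}

Concavity turns the dual supremum into an integral, so robust rewards can be analyzed one multiplier at a time. The regret bound then follows from a variance calculation and two textbook tail inequalities, and the lower bound follows from a single binary test.

\begin{thebibliography}{99}
\small

\bibitem[Birrell and Shen(2026)]{birrell2026}
J.~Birrell and X.~Shen.
Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences.
arXiv:2603.27871, 2026.

\bibitem[Blanchet and Murthy(2019)]{blanchet2019}
J.~Blanchet and K.~Murthy.
Quantifying distributional model risk via optimal transport.
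\emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem[Gerchinovitz et~al.(2020)]{gerchinovitz2020}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables.
\emph{Statistical Science}, 35(2), 2020.

\bibitem[Le and Malick(2024)]{le2024}
T.~Le and J.~Malick.
Universal generalization guarantees for Wasserstein distributionally robust models.
arXiv:2402.11981, 2024.

\bibitem[Levy et~al.(2020)]{levy2020}
D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford.
Large-scale methods for distributionally robust optimization.
In \emph{NeurIPS}, 2020.

\bibitem[Li et~al.(2022)]{li2022}
G.~Li, C.~Ma, and N.~Srebro.
Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets.
In \emph{NeurIPS}, 2022.

\bibitem[Luong et~al.(2026)]{luong2026}
K.~Luong, T.~Nguyen, H.~Ta, T.~Q. Dam, and H.~T. Tran.
Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits.
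arXiv:2611.38654, 2026.

\bibitem[McDiarmid(1998)]{mcdiarmid1998}
C.~McDiarmid.
Concentration.
In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998.

\bibitem[Mu et~al.(2022)]{mu2022}
T.~Mu, Y.~Chandak, T.~Hashimoto, and E.~Brunskill.
Factored DRO: Factored distributionally robust policies for contextual bandits.
In \emph{NeurIPS}, 2022.

\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021}
P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell.
Bridging offline reinforcement learning and imitation learning: A tale of pessimism.
In \emph{NeurIPS}, 2021.

\bibitem[Shen et~al.(2024)]{shen2024}
Y.~Shen, P.~Xu, and M.~M. Zavlanos.
Wasserstein distributionally robust policy evaluation and learning for contextual bandits.
\emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Wang(2026)]{wang2026}
Y.~Wang.
Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning.
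arXiv:2611.32812, 2026.

\end{thebibliography}

\newpage
\appendix

\section*{Appendix}

Appendices~\ref{app:duality}--\ref{app:learning} contain the entire proof of Theorem~\ref{thm:upper}, and Appendix~\ref{app:lower} contains that of Theorem~\ref{thm:lower}. We abbreviate $c:=c_{\cY}$ and $\epsilon:=\epsilon_{\cY}$. The upper bound quotes only the following two inequalities \citep{mcdiarmid1998}.

\paragraph{Bounded differences.}
Let $G$ be a function of $m$ independent variables that changes by at most $D/m$ when one variable is changed. Then $\Pbb\big(|G-\E G|>D\sqrt{\ell/(2m)}\big)\le2e^{-\ell}$.

\paragraph{Binomial lower tail.}
If $N$ is binomial with mean $\nu$, then $\Pbb\big(N<\nu-\sqrt{2\nu\ell}\big)\le e^{-\ell}$.

\section{Duality and Deterministic Properties}
\label{app:duality}

\subsection{Reward duality (Lemma~\ref{lem:dual})}

We first settle measurability. For $b\in\cY$, the function $(\lambda,y)\mapsto\min_{0\le z\le b}\{z+\lambda c(y,z)\}$ is lower semicontinuous, because it is the minimum of a lower semicontinuous function over a compact set. Hence $s_\lambda(y)$ is jointly Borel. The smallest minimizer in the definition of $s_\lambda(y)$ is also Borel, since it is at most $b$ exactly when the minimum over $[0,b]$ equals $s_\lambda(y)$.

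\begin{proof}
Let $Y\sim Q:=Q^0_{x,a}$, and for $t\ge0$ let $v(t)\in[0,D]$ be the infimum of the mean over $\cU_{\cY}(Q,t)$. Every coupling $(Y,Z)$ satisfies $Qs_\lambda\le\E Z+\lambda\E c(Y,Z)$. Taking infima gives $F(Q)\le v(\epsilon)=q(x,a)$.

Conversely, $v$ is nonincreasing, and it is convex because couplings can be mixed. It therefore has a supporting line at $\epsilon>0$: for some $\lambda\ge0$,
\[
v(t)+\lambda t\ge v(\epsilon)+\lambda\epsilon\qquad\text{for all }t\ge0 .
\]
Taking $t=0$ shows that $\lambda\le D/\epsilon$. Let $Z$ be the smallest minimizer in the definition of $s_\lambda(Y)$, and take $t=\E c(Y,Z)$. Then $Qs_\lambda=\E Z+\lambda t\ge v(t)+\lambda t\ge v(\epsilon)+\lambda\epsilon$, so $F(Q)\ge v(\epsilon)$.
\end{proof}

\subsection{Changing the center (Lemma~\ref{lem:context})}

\begin{proof}
Let $P\in\cU_{\cX}(R,\epsilon_{\cX})$. Since $\cX$ is finite, there is a Markov kernel $M$ such that $R(x)M(x,z)$ couples $R$ and $P$ at cost at most $\epsilon_{\cX}$. Move the mass common to $R$ and $R'$ by $M$, and leave the rest of $R'$ in place:
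\[
\gamma(x,z):=\min\{R(x),R'(x)\}\,M(x,z)+(R'(x)-R(x))_+\1\{z=x\}.
\]
This coupling has first marginal $R'$ and cost at most $\epsilon_{\cX}$. Its second marginal $P'$ satisfies $P'f\le Pf+D\,\TV(R,R')$. Take the infimum over $P$, and then exchange $R$ and $R'$.
\end{proof}

\section{Finite-Sample Reward Bounds}
\label{app:confidence}

\subsection{Bias of the robust reward (Proposition~\ref{prop:bias})}

\begin{proof}
\textbf{Step 1: replace the supremum by an integral.}
For each $y$, the function $\lambda\mapsto s_\lambda(y)$ is concave and nondecreasing, being a minimum of nondecreasing affine functions. The choices $z=y$ and $z=0$ give $0\le s_\lambda(y)\le\min\{D,\lambda c(y,0)\}$, so it tends to $s_0(y)=0$ as $\lambda\downarrow0$. Its right derivative $k_\lambda(y)$, for $\lambda>0$, is thus nonincreasing in $\lambda$ and satisfies
\[
s_\lambda(y)=\int_0^\lambda k_t(y)\,dt,
\qquad
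0\le\lambda k_\lambda(y)\le s_\lambda(y)\le D .
\]
As a limit of difference quotients, $k$ is jointly Borel. For every law $R$ on $\cY$, Tonelli's theorem gives $Rs_\lambda-\lambda\epsilon=\int_0^\lambda(Rk_t-\epsilon)\,dt$. The integrand is nonincreasing, so the supremum over $\lambda\in[0,D/\epsilon]$ is the integral of its positive part. This proves \eqref{eq:integral} for every law, in particular for $Q$ and $\widehat Q$.

\textbf{Step 2: bound the bias at one multiplier.}
Fix $\lambda>0$. The sample mean $W:=\widehat Qk_\lambda\ge0$ has expectation $u:=Qk_\lambda$ and variance at most $Qk_\lambda^2/m\le Du/(\lambda m)$. Put $\alpha:=\epsilon/\max\{u,\epsilon\}\in(0,1]$, so that $\alpha u\le\epsilon$ and $(1-\alpha)u=(u-\epsilon)_+$. Then
\[
(W-\epsilon)_+\le(W-\alpha u)_+\le(1-\alpha)W+\alpha(W-u)_+ .
\]
Take expectations and use $\E(W-u)_+=\frac12\E|W-u|\le\frac12\sqrt{\Var W}$. With Jensen's inequality for the lower bound, we obtain
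\[
0\le\E(W-\epsilon)_+-(u-\epsilon)_+\le\frac\alpha2\sqrt{\frac{Du}{\lambda m}}\le\frac12\sqrt{\frac{D\epsilon}{\lambda m}} .
\]

\textbf{Step 3: integrate.}
By \eqref{eq:integral} and Tonelli's theorem,
\[
0\le\E F(\widehat Q)-F(Q)\le\int_0^{D/\epsilon}\frac12\sqrt{\frac{D\epsilon}{\lambda m}}\,d\lambda=\frac D{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Cost of pessimism in one cell (Proposition~\ref{prop:cell})}

\begin{proof}
We drop $(x,a)$ from the notation. Both $q$ and $\widehat q$ lie in $[0,D]$, and $g\le q\le D$. Condition on all contexts and actions, so that the cell contains a fixed number $m$ of i.i.d.\ rewards. If $m=0$, then $g=q$ and the claim holds.

Let $m\ge1$. Changing one reward moves every $\widehat Qs_\lambda$, and hence $\widehat q$, by at most $D/m$. Bounded differences, Proposition~\ref{prop:bias}, and Lemma~\ref{lem:dual} give, with probability at least $1-2e^{-\ell}$,
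\[
-D\sqrt{\frac{\ell}{2m}}\le\widehat q-q\le\frac D{\sqrt m}+D\sqrt{\frac{\ell}{2m}} .
\]
Since $2<\pi$ and $\widehat q-q\le D$, the upper bound implies $\widehat q-\beta(m)\le q$. Thus $g\ge0$. Since $\sqrt\pi\le2\sqrt\ell$, the lower bound implies
\[
g\le q-\widehat q+\beta(m)\le D\,\frac{\sqrt\pi+2\sqrt\ell}{\sqrt{2m}}\le D\sqrt{\frac{8\ell}{m}}.\qedhere
\]
\end{proof}

\section{Proof of the Regret Bound (Theorem~\ref{thm:upper})}
\label{app:learning}

\begin{proof}
Apply Proposition~\ref{prop:cell} to every cell, and apply the binomial lower tail to every $N_{x,a}$ and every $n\widehat P(x)$. The total failure probability is at most $(3|\cX||\cA|+|\cX|)e^{-\ell}\le\delta$. Assume that none of these bounds fails, and put $\eta:=D\sqrt{2\ell/n}$.

\textbf{Step 1: cells.}
By the arithmetic--geometric mean inequality, $N_{x,a}\ge np_{x,a}-\sqrt{2np_{x,a}\ell}\ge np_{x,a}/2-\ell$. Therefore
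\[
np_{x,a}\,g(x,a)^2\le(2N_{x,a}+2\ell)\,g(x,a)^2\le16D^2\ell+2D^2\ell,
\]
that is, $\sqrt{p_{x,a}}\,g(x,a)\le3\eta$. For every $P\in\cU_{\cX}(P^0,\epsilon_{\cX})$, Assumption~\ref{ass:coverage} now gives
\begin{equation}
\label{eq:cells}
Pf_{\pi^\star}=\sum_{x,a}P(x)\pi^\star_x(a)\{q(x,a)-g(x,a)\}\ge V(\pi^\star)-3\eta\Crob .
\end{equation}

\textbf{Step 2: contexts.}
Taking $P=P^0$ in Assumption~\ref{ass:coverage} and using $p_{x,a}\le P^0(x)$ shows that $\sum_x\sqrt{P^0(x)}\le\Crob$. Hence
\[
D\,\TV(P^0,\widehat P)=D\sum_x\big(P^0(x)-\widehat P(x)\big)_+\le\eta\sum_x\sqrt{P^0(x)}\le\eta\Crob .
\]
By Lemma~\ref{lem:context}, $|\widehat V(\pi)-\Phi_{P^0}(f_\pi)|\le\eta\Crob$ for every $\pi\in\Pi$.

\textbf{Step 3: pessimism.}
Use, in order, $\underline q\le q$, Step~2, the choice of $\widehat\pi$, Step~2 again, and \eqref{eq:cells}:
\begin{align*}
V(\widehat\pi)
&\ge\Phi_{P^0}(f_{\widehat\pi})
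\ge\widehat V(\widehat\pi)-\eta\Crob
\ge\widehat V(\pi^\star)-\eta\Crob\\
&\ge\Phi_{P^0}(f_{\pi^\star})-2\eta\Crob
\ge V(\pi^\star)-5\eta\Crob .\qedhere
\end{align*}
\end{proof}

\section{Proof of the Minimax Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}

Under a reference model, some policy is rarely returned. We make that policy optimal by changing a single reward law, and show that the learner cannot reliably detect the change.

\subsection{Step 1: Hard instances}

The context law, behavior policy, and policy class are those of \citet{luong2026}. One anchor context has mass $1/2$, and each of the other $r$ contexts, called hard, has mass $1/(2r)$. Let $\cA=\{0,\dots,L\}$ and $b:=1-L\mu$. The hypothesis on $\mu$ says that $\mu\le w^2b$, and $w<1$, so $0<\mu<b<1$. At the anchor the behavior policy plays $0$. At a hard context it plays $0$ with probability $b$ and each other action with probability $\mu$.

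Let $I$ be the set of cells with a hard context and a nonzero action, and put $K:=|I|=rL\ge4$. For $i=(x,a)\in I$, the policy $\pi^{(i)}$ plays $a$ at $x$ and $0$ elsewhere. The supplied class is $\Pi=\{\pi^{(i)}:i\in I\}$.

Write $Q_\theta$ for the law of $D$ times a Bernoulli$(\theta)$ variable, and set
\[
h:=\frac15\sqrt{\frac{r\ell}{n\mu}}\le\frac15\sqrt{\frac87}<\frac14 .
\]
In the reference model, action $0$ has reward law $Q_1$ at the anchor and $Q_{1/2+h}$ at the hard contexts. All other cells have law $Q_{1/2}$. Instance $i\in I$ differs from the reference model only in that cell $i$ has law $Q_{1/2+h}$. Denote the laws of the data by $\Pbb_0$ and $\Pbb_i$.

\subsection{Step 2: Regret and coverage}

Let $\sigma:=\epsilon/D^2\le1/2$. For $\theta\in[1/2,1]$, the robust mean of $Q_\theta$ is $\varphi(\theta):=D(\theta-\sqrt{\sigma\theta})$. Indeed, if $Y\sim Q_\theta$ and $Z\in\cY$, then
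\[
\E[Y-Z]\le\E[(Y-Z)\1\{Y=D\}]\le\sqrt{\theta\,\E(Y-Z)^2},
\]
and lowering the atom at $D$ by $D\sqrt{\sigma/\theta}\le D$ attains equality at cost $\epsilon$. On $[1/2,1]$ we have $\varphi'\ge D/2$.

The context ball is $\{P:\TV(P^0,P)\le\rho\}$, and the anchor has mass greater than $\rho$. If a function is largest at the anchor, its mean over this ball is therefore minimized by moving mass $\rho$ from the anchor to a point where the function is smallest.

In instance $i$, the policy $\pi^{(i)}$ earns $\varphi(1)$ at the anchor and $\varphi(1/2+h)$ at every hard context. Any other policy in $\Pi$ earns the same, except that it earns $\varphi(1/2)$ at one hard context, whose mass the adversary raises to $w$. Thus $\pi^\star=\pi^{(i)}$, and every other policy has regret
\[
w\{\varphi(1/2+h)-\varphi(1/2)\}\ge wDh/2 .
\]
Both shifts are active, since $\varphi(\theta)<D\theta$ and $\varphi(1/2+h)<\varphi(1)$.

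Along $\pi^{(i)}$, the weight $p_{x,a}^{-1/2}$ equals $\sqrt{2r/\mu}$ in cell $i$, $\sqrt{2r/b}$ at the other hard contexts, and $\sqrt2$ at the anchor. These values are in decreasing order, so their mean is maximized by moving mass $\rho$ from the anchor to the context of cell $i$. This gives \eqref{eq:C}. Its last two terms sum to at most $\sqrt{2r/b}\le w\sqrt{2r/\mu}$, so $\Crob\le2w\sqrt{2r/\mu}$. Every policy in $\Pi$ other than $\pi^{(i)}$ consequently has regret at least
\[
\frac{wDh}2=\frac{Dw}{10}\sqrt{\frac{r\ell}{n\mu}}\ge\frac{D\Crob}{20\sqrt2}\sqrt{\frac\ell n}\ge\frac{D\Crob}{30}\sqrt{\frac\ell n}.
\]
It remains to find $i$ with $\Pbb_i(\widehat\pi\ne\pi^{(i)})>\delta$.

\subsection{Step 3: A single test}

Let $J(P,P'):=\KL(P\Vert P')+\KL(P'\Vert P)$. For Bernoulli laws with means $u>v$, it equals
\[
j(u,v):=(u-v)\log\frac{u(1-v)}{v(1-u)}\in(0,\infty].
\]
Cell $i$ has probability $\mu/(2r)$, so the chain rule for relative entropy gives
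\[
J(\Pbb_i,\Pbb_0)=\frac{n\mu}{2r}\,h\log\frac{1+2h}{1-2h}\le\frac{n\mu}{2r}\cdot\frac{4h^2}{1-2h}\le\frac{4n\mu h^2}{r}=\frac{4\ell}{25}<\frac\ell6 .
\]

Choose $i$ with $v:=\Pbb_0(\widehat\pi=\pi^{(i)})\le1/K$, and suppose that $u:=\Pbb_i(\widehat\pi=\pi^{(i)})\ge1-\delta$. Then $u-v\ge1/2$. Put $B:=(K-1)(1/\delta-1)$, so that $B\ge9K/(16\delta)\ge9$. Since $|\cX|\le3r/2$ and $|\cA|\le3L/2$, we have $e^\ell\le9K/\delta\le16B\le B^3$.

By the data-processing inequality, relative entropy does not increase when the data are replaced by a possibly randomized statistic, here $\1\{\widehat\pi=\pi^{(i)}\}$. Hence
\[
J(\Pbb_i,\Pbb_0)\ge j(u,v)\ge\tfrac12\log B\ge\frac\ell6,
\]
a contradiction. Thus $\Pbb_i(\widehat\pi\ne\pi^{(i)})>\delta$, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
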